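# How soft should clusters be? Limits to improving the bias corrected Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Still and Bialek proposed to cluster a finite data set by maximizing the relevant information minus its sampling bias. Their criterion is defined for every probabilistic assignment, but they drew two restricted prescriptions from it: search only among hard partitions, or follow the empirical information curve and stop at the best temperature. We determine how much each restriction can cost. We evaluate the criterion on the observed table of $N$ counts, where empty cells carry no bias, and measure its shortfall from the total empirical information. The shortfall of the best hard partition exceeds that of the best soft assignment by a factor of at most order $\sqrt{\ln N/\ln\ln N}$, and we construct data that attain this order. For the best temperature the worst case factor is $N^{2/5}$, up to powers of $\ln N$. The bounds do not depend on the numbers of objects, bins or clusters. They remain true when the leading order correction is replaced by its exact counterpart under Poisson resampling.

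## 1 Introduction

A clustering computed from finite data reflects both the source and the accidents of the sample. In the Information Bottleneck method (Tishby, Pereira and Bialek, 1999), objects $x$ are assigned to clusters $c$ so as to keep information about a variable $v$, and the accidents appear as a bias in the estimate of $I(c;v)$ (Treves and Panzeri, 1995). Still and Bialek (2004) computed this bias for an arbitrary soft assignment and proposed to subtract it. They wrote down the stationarity conditions of the corrected problem and then turned to two simpler prescriptions. One is to stop at the temperature where the corrected information peaks along the information curve. The other, used in their experiments, is to keep the hard partition with the most corrected information. It is natural to ask what could be gained by solving the full problem.

Without the correction, softness gains nothing. For a fixed number of clusters $I(c;v)$ is convex in the assignment, so a hard partition maximizes it (Geiger and Amjad, 2016). The same holds when the entropy of the clusters is subtracted (Strouse and Schwab, 2017). But the sampling bias is itself convex, and subtracting it rewards overlap between clusters. Kearns, Mansour and Ng (1997) compared hard and soft assignments in mixture models, and Shamir, Sabato and Tishby (2010) bounded the estimation error of a fixed bottleneck assignment. Neither work compares optima of the corrected criterion, and we know of no earlier bound on their ratio. The closest technique is that of Chaudhuri and McGregor (2008), who replace the Kullback–Leibler divergence by the squared Hellinger distance at the price of a logarithmic factor.

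In this article we find the worst case for both prescriptions. Any soft assignment can be turned into a hard one while increasing the shortfall of the corrected information by a factor $O(\sqrt{\ln N/\ln\ln N})$, and this order cannot be reduced. This limits what any other clustering algorithm can gain, on this criterion, over the hard prescription. The temperature prescription can be improved by a power of $N$, and the exponent is exactly $2/5$.

These results concern the optimization of the criterion on a given table. They do not say that the criterion removes the further bias caused by searching over partitions, or that the best partition is easy to compute. We have not optimized the constants, and the data sets that attain the first bound are very large.

## 2 The Information Bottleneck and its finite sample correction

The data are integer counts $n_{xv}\ge0$, with no empty row or column. Let $n_x=\sum_v n_{xv}$, $N=\sum_x n_x\ge3$, $P(x)=n_x/N$ and $p_x(v)=n_{xv}/n_x$. All informations refer to this table and are measured in nats. We write $A\lesssim A'$ when $A$ is at most a universal constant times $A'$.

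An assignment $f_c(x)=P(c|x)$ may use any finite number of clusters, and it is *hard* if all its values are 0 or 1. Put
$$m_{cv}=\sum_x f_c(x)n_{xv},\qquad m_c=\sum_v m_{cv}>0,\qquad q_c(v)=m_{cv}/m_c .$$
We write $\langle\cdot\rangle_c$ for the average over $P(x|c)=n_xf_c(x)/m_c$.

**Information Bottleneck method.** With $D$ the Kullback–Leibler divergence, the information lost by clustering is
$$I(x;v)-I(c;v)=\frac{L(f)}N,\qquad L(f)=\sum_{x,c}n_xf_c(x)\,D(p_x\|q_c).$$
We call $f$ *$T$-optimal* if it minimizes $F_T(f)=L(f)/N+T\,I(c;x)$. Minimizers exist by the usual Carathéodory argument, and they lie on the empirical information curve.

**The corrected information.** The leading order bias in Section 3 of Still and Bialek (2004), evaluated on the table, is $B(f)/2N$, where
$$B(f)=\sum_{c,v:\ m_{cv}>0}\frac{\sum_x f_c(x)^2\,n_{xv}}{m_{cv}}. \tag{1}$$
As they do, we omit the part of the bias that does not depend on $f$. Then
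$$I^{\rm corr}(c;v)=I(c;v)-\frac{B(f)}{2N}=I(x;v)-\frac{\mathcal C(f)}N,\qquad \mathcal C=L+\tfrac12B .$$
We call $\mathcal C$ the *cost*. Since the counts are integers,
$$f_c(x)\le m_{cv}\quad\text{whenever } n_{xv}>0. \tag{2}$$
Hence $B\le N$. By the Cauchy–Schwarz inequality each bin contributes at least 1 to $B$, so $\mathcal C\ge1/2$. Also $L\le N\ln N$.

For a hard partition into $N_c$ clusters, $B$ is the number of occupied cells $(c,v)$. If the table has $K_v$ bins and no zero entry, this is the familiar $K_vN_c$. Otherwise Eq. (1) leaves out the empty cells, as in the counting of relevant bins by Panzeri and Treves (1996).

**The two prescriptions.** Let $\mathcal C_{\rm soft}$ be the infimum of the cost over all assignments, and $\mathcal C_{\rm hard}$ its minimum over hard ones. Let $\mathcal C_{\rm temp}$ be its infimum over assignments that are $T$-optimal for some $T>0$. Taking suprema over all tables with at most $N$ counts, define
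$$\Gamma_{\rm hard}(N)=\sup\frac{\mathcal C_{\rm hard}}{\mathcal C_{\rm soft}},\qquad \Gamma_{\rm temp}(N)=\sup\frac{\mathcal C_{\rm temp}}{\mathcal C_{\rm soft}} .$$

**Theorem 1.** *For large $N$,*
$$\sqrt{\frac{\ln N}{\ln\ln N}}\ \lesssim\ \Gamma_{\rm hard}(N)\ \lesssim\ \sqrt{\frac{\ln N}{\ln\ln N}} .$$
*The lower bound is attained by tables with uniform $P(x)$ and no zero entry.*

**Theorem 2.** *For large $N$,*
$$N^{2/5}(\ln N)^{-6/5}\ \lesssim\ \Gamma_{\rm temp}(N)\ \lesssim\ N^{2/5}(\ln N)^{5/2}.$$
*The lower bound is attained by tables with uniform $P(x)$, by comparison with a hard partition into three clusters.*

Sections 3 and 4 prove the upper bounds, and Section 5 gives the examples. Throughout we use the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$ and the function $\varphi(a,b)=a\ln(a/b)-a+b$, which satisfies
$$(\sqrt a-\sqrt b)^2\le\varphi(a,b)\le (a-b)^2/b . \tag{3}$$
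In particular $D(p\|q)=\sum_v\varphi(p(v),q(v))\ge h^2(p,q)$. For a set $G$ of objects, $n_G$ is its total count, $q_G$ is its pooled distribution, and $K(G)$ is the number of bins it occupies.

## 3 The hard clustering limit

Fix an assignment $f$ with cost $\mathcal C$. For every integer $k\ge2$ we construct a hard partition that shows
$$\mathcal C_{\rm hard}\lesssim\Big(k+\frac{\ln N}{k\ln k}\Big)\mathcal C . \tag{4}$$
The choice $k=\lceil\sqrt{\ln N/\ln\ln N}\,\rceil$ then gives the upper bound of Theorem 1.

The plan is to break the soft clusters at random into disjoint pieces. Some pieces can pay for their own occupied cells. The others will be pooled with nearby pieces whose cost per count is similar.

**The cost of a hard cluster.** For a distribution $p$ and a size $w>0$, define
$$\psi(p,w)=\sum_v\min\{p(v),1/w\}.$$
This is nonincreasing in $w$, while $w\psi(p,w)$ is nondecreasing. Hence, for all $w,W>0$,
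$$w\,\psi(p,w)\le(W+w)\,\psi(p,W). \tag{5}$$
Since $\sqrt\psi$ is the Euclidean norm of the vector $\min\{\sqrt p,w^{-1/2}\}$, we also have
$$\big|\sqrt{\psi(p,w)}-\sqrt{\psi(q,w)}\big|\le h(p,q). \tag{6}$$

A hard cluster $G$ contributes ${\rm cost}(G)=\sum_{x\in G}n_xD(p_x\|q_G)+K(G)/2$, and $K(G)=n_G\psi(q_G,n_G)$. For any distribution $u$, Eq. (6) gives $\frac12\psi(q_G,n_G)\le\psi(u,n_G)+D(q_G\|u)$. Replacing $q_G$ by $u$ in the sum of divergences increases it by exactly $n_GD(q_G\|u)$. Therefore
$${\rm cost}(G)\le\sum_{x\in G}n_xD(p_x\|u)+n_G\,\psi(u,n_G). \tag{7}$$

We will take $u$ to be a mixture. Suppose that distributions $u,z,q$ satisfy $u\ge z/2$ and $u\ge\alpha q$, with $0<\alpha\le1$. Let $A=\{v:q(v)>4z(v)\}$. Then for every $p$,
$$D(p\|u)\le D(p\|q)+10\,h^2(p,u)+p(A)\ln(1/\alpha). \tag{8}$$
We check this bin by bin, assuming $D(p\|q)<\infty$. Where $p\le4u$, Eq. (3) gives $\varphi(p,u)\le9(\sqrt p-\sqrt u)^2$. Where $p>4u$, write
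$$\varphi(p,u)=\varphi(p,q)+p\ln(q/u)+u-q .$$
Here $q/u\le1/\alpha$ on $A$ and $q/u\le8$ off $A$. Finally,
$$p\ln8+u\le(\ln8+\tfrac14)\,p\le10(\sqrt p-\sqrt u)^2 .$$

**The cost per count of a soft cluster.** For $f_c(x)>0$, set
$$s_c(x)=D(p_x\|q_c)+\frac12\sum_{v:\,p_x(v)>0}p_x(v)\frac{f_c(x)}{m_{cv}},\qquad r_c=\frac1N+\langle s_c\rangle_c .$$
Using Eq. (2) and $\langle D(p_x\|q_c)\rangle_c\le\ln N$, we find
$$\sum_c m_cr_c=1+\mathcal C\le3\mathcal C,\qquad 1/N\le r_c\le N . \tag{9}$$
Multiply the inequality $q_c(v)\le2p_x(v)+2\big(\sqrt{p_x(v)}-\sqrt{q_c(v)}\big)^2$ by $\min\{1,f_c(x)/m_{cv}\}$, and sum over the bins with $m_{cv}>0$. The result is
$$\psi\big(q_c,\ m_c/f_c(x)\big)\le4s_c(x). \tag{10}$$
Thus object $x$ already pays for its share of the cells in a hard cluster of size $m_c/f_c(x)$.

**Centers for pooling.** We adapt the radii and the greedy selection of Mettu and Plaxton (2003). Let $M(p,t)$ be the total count of the objects with $h(p,p_x)\le t$. Let $\rho(p)>0$ be the least $t$ for which
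$$M(p,t)>0\quad\text{and}\quad\psi(p,M(p,t))\le t^2 .$$
Every larger $t$ also has these properties. The triangle inequality and Eq. (6) give $|\rho(p)-\rho(q)|\le h(p,q)$.

We claim that $\rho(q_c)\le4\sqrt{r_c}$. Let $O$ be the set of objects with $f_c(x)>0$ and $s_c(x)\le2r_c$. They lie within distance $\sqrt{2r_c}$ of $q_c$, and Markov's inequality gives $\sum_{x\in O}n_xf_c(x)\ge m_c/2$. So some $x\in O$ has $m_c/f_c(x)\le2n_O$. By Eq. (10),
$$\psi(q_c,n_O)\le2\psi(q_c,2n_O)\le16r_c ,$$
which proves the claim. It follows that $\rho(p_x)^2\lesssim r_c+s_c(x)$ whenever $f_c(x)>0$. Averaging gives $\sum_x n_x\rho(p_x)^2\lesssim\mathcal C$.

Now go through all the distributions $p_x$ and $q_c$ in order of increasing $\rho$. Declare $p$ a *hub* unless an earlier hub lies within distance $2\rho(p)$. Each listed $p$ then has a hub $z$ with $\rho(z)\le\rho(p)$ and $h(p,z)\le2\rho(p)$. In particular each cluster has a hub $z_c$ with
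$$\rho(z_c)^2\le16r_c,\qquad h^2(q_c,z_c)\le64r_c . \tag{11}$$

Distinct hubs satisfy $h(z,z')>2\max\{\rho(z),\rho(z')\}$, so the balls of radius $\rho(z)$ around them are disjoint. An object in the ball around $z$ has $\rho(p_x)>\rho(z)/2$, because otherwise its own hub would be a different hub within distance $2\rho(z)$ of $z$. With $M_z=M(z,\rho(z))$, we conclude that
$$\sum_z M_z\,\rho(z)^2\le4\sum_x n_x\rho(p_x)^2\lesssim\mathcal C . \tag{12}$$

**Levels of membership.** For $j\ge1$, let $a_{cj}>0$ be the least $a$ such that $P(f_c(x)>a\mid c)\le2^{-j}$. Then $P(f_c(x)\ge a_{cj}\mid c)\ge2^{-j}$. The *level* $j_c(x)$ is the least $j$ with $f_c(x)\le a_{cj}$, so that
$$P(j_c(x)=j\mid c)\le2^{1-j}. \tag{13}$$
Put $W_{cj}=m_c/a_{cj}$ and $\psi_{cj}=\psi(q_c,W_{cj})+r_c$. We have
$$\sum_j2^{-j}\psi_{cj}\le9r_c,\qquad \psi(z_c,W_{cj})\lesssim\psi_{cj}. \tag{14}$$
The second bound follows from Eqs. (6) and (11).

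For the first bound, let $Y$ be the left side of Eq. (10), with $x$ drawn from $P(x|c)$. Then $Y\ge\psi(q_c,W_{cj})$ with probability at least $2^{-j}$. So for each $y\ge0$, the sum of $2^{-j}$ over those $j$ with $\psi(q_c,W_{cj})>y$ is at most $2P(Y>y)$. Integrating over $y$ gives $\sum_j2^{-j}\psi(q_c,W_{cj})\le2\langle Y\rangle_c\le8r_c$.

**Random pieces.** We use the correlated rounding of Kleinberg and Tardos (2002), in continuous time as in Li and El Gamal (2018). For each nonempty level $(c,j)$, run an independent Poisson process of rate $a_{cj}$ on $t>0$. Each arrival carries an independent mark $\tau$, uniform on $(0,a_{cj})$. Object $x$ joins the first arrival that has $j=j_c(x)$ and $\tau\le f_c(x)$.

Such arrivals come from cluster $c$ at rate $f_c(x)$. Hence $x$ joins an arrival from $c$ with probability $f_c(x)$, at an independent time that is exponential with mean one.

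The objects that join arrival $i$ form a *piece* $U_i$, of total count $n_i$. We discard empty pieces. If arrival $i$ comes from $(c,j)$ at time $t$, we write $q_i,r_i,W_i,\psi_i$ for $q_c,r_c,W_{cj},\psi_{cj}$, and we put
$$\ell_i=t+j\ln2,\qquad \theta_i=e^{-\ell_i}\le\tfrac12,\qquad A_i=A_c=\{v:q_c(v)>4z_c(v)\}.$$
Note that $q_c(A_c)\le4h^2(q_c,z_c)\lesssim r_c$. Consider the four sums
$$\Sigma_1=\sum_i\sum_{x\in U_i}n_xD(p_x\|q_i),\qquad \Sigma_2=\sum_i n_i\psi_i,$$
$$\Sigma_3=\sum_i\theta_iW_i\psi_i,\qquad \Sigma_4=\sum_i\ell_i\sum_{x\in U_i}n_x\,p_x(A_i).$$
Each has expectation $\lesssim\mathcal C$. Indeed $\mathbb E\Sigma_1=L$, and Eqs. (9), (13) and (14) give
$$\mathbb E\Sigma_2\le\sum_{c,j}m_c2^{1-j}\psi_{cj}\lesssim\mathcal C,\qquad \mathbb E\Sigma_3\le\sum_{c,j}a_{cj}2^{-j}W_{cj}\psi_{cj}\int_0^\infty e^{-t}dt\lesssim\mathcal C .$$
For $\Sigma_4$, the mean of $\ell$ given $x$ and $c$ is $1+j\ln2\le2j$, where $j=j_c(x)$. Young's inequality $ay\le\varphi(a,b)+be^y$, applied on $A_c$ with $y=j/2$, gives
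$$\mathbb E\Sigma_4\le4\sum_c m_c\Big\langle D(p_x\|q_c)+q_c(A_c)\,e^{j_c(x)/2}\Big\rangle_c\lesssim\mathcal C .$$
The last step uses Eq. (13) and $\sqrt e<2$. We now fix an outcome with $\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4\lesssim\mathcal C$.

**Assembling the partition.** Each piece with $\theta_i\ge1/k$ becomes a cluster by itself. By Eq. (7) with $u=q_i$, and Eq. (5) with $W=W_i$, these clusters cost at most $\Sigma_1+\Sigma_2+k\Sigma_3$ in total.

For the remaining pieces, divide $[1/N,N]$ into $k$ bands whose endpoints have ratio $N^{2/k}$. For each hub $z$ and each band, list the pieces that have $z_c=z$ and $r_c$ in that band, in order of decreasing $W_i$. Cut the list into consecutive blocks, closing a block as soon as its $\theta_i$ sum to at least 1. Every block has $\sum\theta_i\le3/2$, and all but the last have $\sum\theta_i\ge1$. Each block becomes a cluster.

Let $G$ be a block, and let $\epsilon$ be the lower endpoint of its band. Define
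$$\alpha_i=\frac{\theta_i\,\epsilon}{4r_i},\qquad u=\Big(1-\sum_{i\in G}\alpha_i\Big)z+\sum_{i\in G}\alpha_iq_i .$$
Then $u\ge z/2$ and $u\ge\alpha_iq_i$. Convexity of $h^2$ and Eq. (11) give $h^2(u,z)\lesssim\epsilon\le r_i$. By the triangle inequality, $h^2(p_x,u)\lesssim D(p_x\|q_i)+r_i$ for $x\in U_i$. Equations (6)–(8) now yield
$${\rm cost}(G)\lesssim\sum_{i\in G}\sum_{x\in U_i}n_x\Big[D(p_x\|q_i)+r_i+p_x(A_i)\ln\frac1{\alpha_i}\Big]+n_G\,\psi(z,n_G). \tag{15}$$
These pieces have $\ell_i>\ln k$, so
$$\ln\frac1{\alpha_i}\le\ell_i+\ln4+\frac{2\ln N}k\le\Big(3+\frac{2\ln N}{k\ln k}\Big)\ell_i .$$
Summed over all blocks, the bracketed terms in Eq. (15) therefore contribute at most
$$\Sigma_1+\Sigma_2+\Big(3+\frac{2\ln N}{k\ln k}\Big)\Sigma_4 .$$

It remains to bound the last term of Eq. (15). For the first block of a list, Eq. (5) gives $n_G\psi(z,n_G)\le(M_z+n_G)\rho(z)^2$. Each hub has at most $k$ lists. By Eqs. (11) and (12), the first blocks contribute $\lesssim k\mathcal C+\Sigma_2$.

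Any later block $G$ is charged to its predecessor $G'$, as in the grouping argument of Fernandez de la Vega and Lueker (1981). Let $W$ be the smallest $W_i$ in $G'$. It is at least as large as every $W_i$ in $G$. By Eq. (5) and the two monotonicity properties of $\psi$,
$$n_G\psi(z,n_G)\le(W+n_G)\psi(z,W)\le\sum_{i\in G'}\theta_iW_i\,\psi(z,W_i)+\sum_{i\in G}n_i\,\psi(z,W_i).$$
By Eq. (14), the later blocks contribute $\lesssim\Sigma_3+\Sigma_2$. This proves Eq. (4). ∎

## 4 The optimal temperature

Fix a best hard partition and choose $T=N^{-3/5}\,\mathcal C_{\rm hard}$. We show that every $T$-optimal $f$ satisfies
$$\mathcal C(f)\lesssim N^{2/5}(\ln N)^2\,\mathcal C_{\rm hard}. \tag{16}$$
Together with Theorem 1, this gives the upper bound of Theorem 2.

If $T>1$, Eq. (16) follows from $\mathcal C(f)\le N\ln N+N/2$. So assume $T\le1$, and note that $T\ge1/(2N)$. Comparing $F_T(f)$ with its value on the hard partition gives
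$$L(f)\le\mathcal C_{\rm hard}+NT\ln N,$$
which is small enough. To bound $B(f)$, observe that the terms of Eq. (1) with $x$ in a set $Y$ sum to at most
$$K(Y)\sum_c\max_{x\in Y}f_c(x). \tag{17}$$

**Consequences of optimality.** For weights $\pi_c$ summing to one and distributions $u_c$, let
$$Z_{\pi,u}(x)=\sum_c\pi_ce^{-D(p_x\|u_c)/T}.$$
We recall the variational form of the bottleneck (Tishby, Pereira and Bialek, 1999). The quantity $F_T(f)$ is the minimum over $\pi,u$ of
$$\sum_{x,c}P(x)f_c(x)\big[D(p_x\|u_c)+T\ln(f_c(x)/\pi_c)\big],$$
attained at $\pi_c=P(c)$ and $u_c=q_c$. Minimizing first over $f$ shows that, for a $T$-optimal $f$, this choice maximizes $\sum_xP(x)\ln Z_{\pi,u}(x)$ among all finite families. Writing $Z$ for its partition function, we also get
$$f_c(x)=P(c)\,e^{-D(p_x\|q_c)/T}/Z(x). \tag{18}$$

Since $P(x)\ge1/N$, a change of the family that lowers no $\ln Z(x)$ by more than $a/N$ can raise none by more than $a$. We use this twice.

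First, add the center $p_x$ with weight $1/N$, and multiply the other weights by $1-1/N$. Taking $a=2$, we find $Z(x)\ge e^{-2}/N$.

Second, replace each center by $u_c=(1-\delta)q_c+\delta\bar p$, where $\bar p$ is the marginal distribution of $v$ and $\delta=T/(2N)$. Let $\tilde Z$ and $\tilde f$ be the resulting partition function and Boltzmann assignment. No Boltzmann factor falls by more than a factor $e^{1/N}$, so $\tilde Z\le eZ$. Hence
$$f_c(x)\le e^2\tilde f_c(x),\qquad \tilde Z(x)\ge e^{-3}/N,\qquad u_c(v)\ge1/(4N^3). \tag{19}$$

The last bound makes the divergence stable. By Eq. (3), the function $t\mapsto\sqrt{\varphi(t^2,1)}$ has slope at most $2t\ln t/(t-1)\le2+2\max\{0,\ln t\}$ in absolute value. Apply this in each bin with $t=\sqrt{p(v)/u_c(v)}$. Minkowski's inequality then gives, for all distributions $p,p'$,
$$\Big|\sqrt{D(p\|u_c)}-\sqrt{D(p'\|u_c)}\Big|\lesssim h(p,p')\ln N . \tag{20}$$

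**Objects near their hard center.** In a cluster $G$ of the hard partition, call $x$ *near* if $D(p_x\|q_G)\le T/\ln^3N$, and *far* otherwise. If $G$ has near objects, let $x_0$ be the one with the least $\tilde Z$. Consider a near $x\in G$ and any cluster $c$.

If $D(p_x\|u_c)>T\ln N$, Eq. (19) gives $\tilde f_c(x)\le e^3P(c)$. Otherwise we use $h(p_x,p_{x_0})\le2\sqrt{T/\ln^3N}$ in Eq. (20) to find
$$D(p_{x_0}\|u_c)-D(p_x\|u_c)\lesssim T,$$
and hence $\tilde f_c(x)\lesssim\tilde f_c(x_0)$.

In both cases $f_c(x)\lesssim P(c)+\tilde f_c(x_0)$. By Eq. (17), the near objects of $G$ contribute $\lesssim K(G)$ to $B(f)$. The total over $G$ is $\lesssim\mathcal C_{\rm hard}$.

**Objects far from their hard center.** Their total count is at most $\mathcal C_{\rm hard}\ln^3N/T=y^3$, where $y=N^{1/5}\ln N\ge1$. Group the far objects of $G$ according to $p_x$, and choose one representative from each group. By Eq. (18), the objects of a group share their assignment. By Eq. (17), a group with representative $x$ therefore contributes at most $\min\{n_x,K(G)\}$ to $B(f)$.

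At most $y^2$ representatives have $n_x>y$. For each integer $n\le y$, at most one representative has both $n_x=n$ and $\|p_x-q_G\|_\infty<1/(2n)$. These two kinds contribute at most $(y^2+y)K(G)$.

Every other representative has $n_x\le y$, and $n_xD(p_x\|q_G)\ge1/(2n_x)$ by Pinsker's inequality. Its contribution is at most
$$n_x\le2y^2\,n_xD(p_x\|q_G).$$
Summing over $G$, the far objects contribute $\lesssim y^2\mathcal C_{\rm hard}$. This proves Eq. (16). ∎

## 5 Synthetic data that attain the bounds

In both examples all rows have the same total count. In that case
$$L=\sum_{c,x,v}f_c(x)\,\varphi(n_{xv},\bar n_{cv}),\qquad \bar n_{cv}=\langle n_{xv}\rangle_c ,$$
and every term is nonnegative.

### 5.1 Data that favor soft assignments

Here many rare classes differ slightly from a common background. A soft cluster can take most of its counts from a thin share of the background, which makes its bias small. A hard cluster pays in full for every cell it occupies.

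Fix an integer $J\ge4$, and put
$$Q=J^J,\qquad b=Q^{J+1},\qquad K=\lceil bJ\ln J\rceil .$$
There are $Q^j$ objects of class $j$, for $j=1,\dots,J$, and $Q^{J+1}$ background objects. Every object has one count in each of $K$ common bins and in each of $J$ bins $v_1,\dots,v_J$. It also has $2b$ further counts. An object of class $j$ puts $b_j=b/Q^j$ of these in $v_j$. All the other further counts go to one last bin.

The table has no zero entry. Its size satisfies $N\le Q^{2J+3}$, so $\ln N\le3J^2\ln J$.

**A soft assignment.** Send class $j$ to cluster $j$. Send each background object to cluster $j$ with probability $\epsilon_j=JQ^{j-J-1}$, and otherwise to cluster 0. This is possible because $\sum_j\epsilon_j\le2J/Q<1$. Class $j$ makes up a fraction $1/(J+1)$ of cluster $j$.

The term $(c,v)$ of Eq. (1) is the mean of $f_c(x)$ given $c$ and $v$, so it is at most 1. For $c=j\ge1$ and $v\ne v_j$ it is at most $1/J+\epsilon_j$. Each bin thus contributes at most 4, and $B\le4(K+J+1)$.

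Cluster 0 loses no information, and cluster $j$ loses information only in $v_j$ and in the last bin. Adding a constant to both arguments cannot increase $\varphi$, so the loss in $v_j$ is at most $b\ln(J+1)$. By Eq. (3), the loss in the last bin is at most $Q^jb_j^2/b\le b$. Therefore $L\le2K$ and
$$\mathcal C_{\rm soft}\le5K .$$

**Hard partitions.** With more than $J/2$ clusters, the common bins alone cost at least $JK/4$. So suppose that there are at most $J/2$ clusters. The $J$ intervals $[Q^j/J,\ Q^{j+1/2}]$ are disjoint. Hence for at least $J/2$ values of $j$, no cluster has a number of objects in the $j$th interval.

Fix such a $j$. Clusters below the interval hold at most $Q^j/2$ objects in all, so at least half of class $j$ lies in clusters above it. In those clusters $\bar n_{cv_j}\le1+b_j/\sqrt Q\le2b_j/\sqrt Q$. Each of these objects therefore loses, in bin $v_j$,
$$\varphi(1+b_j,\bar n_{cv_j})\ge b_j\big(\tfrac12\ln Q-\ln2-1\big)\ge\tfrac16\,b_j\ln Q .$$
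The class loses at least $bJ\ln J/12\ge K/13$. In either case the cost is at least $JK/26$, and so
$$\mathcal C_{\rm hard}/\mathcal C_{\rm soft}\ge J/130 .$$
Given $N$, choose the largest $J$ with $3J^2\ln J\le\ln N$. This completes the proof of Theorem 1. ∎

### 5.2 Data for which every temperature fails

Temperature sets one threshold on divergence for the entire table. We build a table in which a small difference is well sampled, while many larger differences are not.

Let $d\ge2$ be even, $a=2^{d/2}$ and $n=4ad$. Every object has $n$ counts. There are two groups of objects, which use disjoint sets of bins.

- The first group has $a^2n^2$ objects and two bins. The counts are $(n/2+\sigma,\ n/2-\sigma)$, with $\sigma=1$ for half the objects and $\sigma=-1$ for the rest.
- The second group has $a^2$ objects, indexed by $\sigma\in\{\pm1\}^d$. Each has one count in each of $n/2$ common bins. It also has counts $(a+\sigma_i,\ a-\sigma_i)$ in the $i$th of $d$ pairs of further bins.

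Split the first group by sign and keep the second together. By Eq. (3), $L\le a^2\cdot2d/a=n/2$, while $B=4+n/2+2d$. These three hard clusters cost at most $n$.

Now let $f$ be $T$-optimal. The group label $g$ is a function of $x$ and also of $v$. With $H$ denoting entropy and $F_T^{(g)}$ the objective within group $g$, it follows that
$$F_T=TH(g)+(1-T)H(g|c)+\sum_gP(g)\,F_T^{(g)} .$$
We can optimize the groups separately and make $H(g|c)=0$ by using disjoint cluster labels. So for $T\le1$, the restriction of $f$ to each group is $T$-optimal for that group. For $T>1$, data processing shows that $c$ is independent of $x$.

**If $T>8/n^2$,** consider informations within the first group, and let $\mu_c=\mathbb E[\sigma|c]$. Equation (3) and Pinsker's inequality give
$$I(c;v)\le\frac{4\,\mathbb E\mu_c^2}{n^2}\le\frac8{n^2}\,I(c;x).$$
Hence $c$ is independent of $x$ in this group. Each object then loses at least $2/n$, again by Pinsker's inequality, and $L\ge2a^2n$.

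**If $T\le8/n^2$,** consider informations within the second group, and let $V=d^{-1}\sum_i\mathbb E\,{\rm Var}(\sigma_i|c)$. The entropy of a random sign is at most its standard deviation, so $H(x|c)\le d\sqrt V$. Pinsker's inequality in each pair of bins gives $I(x;v|c)\ge V/(4a^2)$. Comparison with the assignment $c=x$ gives $I(x;v|c)\le TH(x|c)$. Together these imply
$$H(x|c)\le4a^2d^2T\le2 .$$
By the Jensen argument of Still and Bialek (2004), each common bin contributes
$$\mathbb E[f_c(x)/P(c)]\ge e^{I(c;x)}\ge a^2/e^2$$
to $B$. Hence $B\ge a^2n/(2e^2)$.

At every temperature, then, $\mathcal C(f)\ge a^2n/30$. This is at least $a^2/30$ times the cost of the three hard clusters. The table has $N=a^2n(n^2+1)$ counts, which is of order $a^5d^3$. So $a^2$ is of order $N^{2/5}(\ln N)^{-6/5}$. Consecutive even values of $d$ change $N$ by a bounded factor, and the proof of Theorem 2 is complete. ∎

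## 6 Beyond the leading order

Equation (1) is the first term of a series whose convergence Still and Bialek left open. Our results do not depend on this truncation. Resample the table with independent Poisson counts of means $n_{xv}$, and let $\hat m_{cv}$ be the resulting cluster counts. The part of their series that depends on $f$ is the Taylor expansion of $\mathcal E(f)/N$, where
$$\mathcal E(f)=\sum_{c,v:\ m_{cv}>0}\mathbb E\,\varphi(\hat m_{cv},m_{cv}).$$
With $y=\hat m_{cv}/m_{cv}-1$, we have
$$\frac{y^2}2-\frac{y^3}6\le\varphi(1+y,1)\le y^2 .$$
The upper inequality is the usual $\chi^2$ bound on the bias (Paninski, 2003). The lower one holds because the fourth derivative is positive.

For $r=2,3$ the moments are $\mathbb Ey^r=\sum_xn_{xv}\big(f_c(x)/m_{cv}\big)^r$. By Eq. (2), $\mathbb Ey^3\le\mathbb Ey^2$. Multiplying by $m_{cv}$ and summing, we find for every table and every assignment that
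$$B/3\le\mathcal E\le B .$$
Replacing $B/2$ by $\mathcal E$ therefore changes any ratio of costs by at most a factor 3, and both theorems hold for the exact correction.

## 7 Summary

Correcting the relevant information for sampling bias removes the convexity that makes hard clusters optimal. Soft assignments can then reduce the shortfall of the corrected information by an unbounded factor. That factor grows only as $\sqrt{\ln N/\ln\ln N}$ in the worst case, whatever algorithm produces the assignments.

Stopping at the best temperature on the empirical information curve can cost a factor $N^{2/5}$, up to logarithms, and no more. The reason is that one temperature must serve parts of the table that are sampled very differently. Of the two prescriptions, only the search over hard partitions stays close to the full optimum on every table.
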